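# Balancing Representer Coefficients Across Groups That Are Never Observed

Claude

*Autonomous unpublished manuscript*

## Abstract

Overparameterized fair empirical risk minimization (ERM) attains equalized odds when its representer coefficients have the same average in each sensitive group (Mai & Loubes, 2026). We ask whether this balance can be reached without any group labels, and at what cost. For groups that differ by shifts in Gaussian noise of unknown covariance, we give a group-blind kernel learner whose score gaps are $O_P(n^{-1/2})$, however large the fixed ratio of dimension $p$ to sample size $n$. It separates the classes by order $(n/p)^{R/2}$, where $R$ is an explicit integer attached to the configuration of the groups. For every configuration of sufficiently overlapping groups, we prove that no group-blind learner has a better exponent. The usual spurious-feature configuration has $R=3$, but $R$ can grow exponentially with the number of hidden attributes. For two groups, a smaller bias is more expensive to remove. Finally, for $n\ge p$ and $k$ hidden groups, we solve fair ERM in polynomial time with the optimal unfairness rate $(p/n)^{1/(4k)}$.

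## 1. Introduction

Methods that correct the bias of a classifier usually need the group of each training point. When this information is missing, a common response is to infer the groups first. Overparameterization appears to rule this out: with fewer points than features, one cannot estimate the noise covariance, let alone cluster overlapping groups.

### 1.1. Balanced Coefficients Without Group Labels

A score $f$ satisfies *strong equalized odds* if $f(x)$ is independent of the sensitive attribute $s$ given the label $y$. Mai & Loubes (2026) study kernel scores $f=\frac1n\sum_i\hat\alpha_i\phi(x_i)^\top\phi(\cdot)+\hat b$ in a model with causal and spurious features. They show that fair ERM is asymptotically fair exactly when

$$\widehat{\mathbb E}[\hat\alpha\mid s=1]-\widehat{\mathbb E}[\hat\alpha\mid s=0]\to0,\tag{1}$$

where $\widehat{\mathbb E}$ averages over the training set. They reach (1) by overcompensating the bias of the training data. Both the criterion and the correction use every $s_i$.

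Their Theorem 4.4 suggests that this may be avoidable. It describes the test scores within a class as a mixture of Gaussians of equal variance, one per group. The coefficients are therefore balanced exactly when the scores within each class are Gaussian, and that property does not mention $s$. This raises our question:

*Can a learner balance its coefficients across groups that it never observes, and how much accuracy must it give up?*

### 1.2. Our Contributions

- **Group labels are unnecessary.** The non-Gaussianity of a biased score supplies a direction in which to correct it. This yields asymptotically exact equalized odds with nontrivial accuracy, for any fixed number of groups (Theorem 4.3). In the spurious-feature model, the resulting coefficients satisfy (1) (Corollary 5.1).

- **The price has an exact exponent.** The best class separation of a fair group-blind learner is of order $(n/p)^{R/2}$. The converse, Theorem 4.4, covers all learners, regardless of computation. We compute $R$ in Theorem 5.2 and Proposition 5.3.

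- **Fairness is easier than learning the groups.** For $n\ge p$, a polynomial-time group-blind algorithm competes with the best fair linear score under any convex Lipschitz loss, and its unfairness rate is optimal (Theorem 6.1).

## 2. Related Work

**Fairness under overparameterization.** Wald et al. (2023) prove that interpolation can preclude invariance, and restore it with a two-stage method on split data. Mai & Loubes (2026) restore it within ERM. Both use group labels, and we borrow sample splitting from the former. Our Gaussian model allows correlated features and arbitrary group means.

**Fairness without demographics.** Hashimoto et al. (2018) and Liu et al. (2021) target worst-group loss, which does not imply equalized odds. Sohoni et al. (2020) observe that a performance gap makes groups partly distinguishable, an idea that we also use. Their guarantee for Gaussian groups passes through density estimation, which takes order $p^2$ samples (Ashtiani et al., 2018). Statistical query algorithms that learn such mixtures need exponentially many queries or precision $p^{-\Omega(k)}$ (Diakonikolas et al., 2017). Our algorithms run in polynomial time and need a number of samples linear in $p$.

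**Non-Gaussian component analysis.** Estimating vectors in a hidden non-Gaussian subspace from nonlinear statistics of projections goes back to Blanchard et al. (2006). Goyal & Shetty (2019) find Gaussian directions by gradient descent, and Do & Dao (2026) use cumulant tensors for finite mixtures with unknown covariance. These works recover the subspace, which we never do. The Hankel argument below is that of Lindsay (1989), and the exponent $1/(4k)$ appears in dimension one in Wu & Yang (2020).

**High-dimensional inference.** Learning one direction in order to expose another is the staircase mechanism of Abbe et al. (2023) and Troiani et al. (2025). Tree-indexed estimators appear in Montanari & Wein (2022). Our converse uses posterior replicas and removal of one observation, as in the cavity method (Talagrand, 2011), but needs neither a free-energy formula nor concentration of overlaps.

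## 3. Problem Setup

### 3.1. Data Model with Hidden Groups

Let $y\in\{0,1\}$ and let $s$ take $k\ge2$ values, with every pair $(y,s)$ having positive probability. The feature vector is

$$z=\phi(x)=\mu_{ys}+e\in\mathbb R^p.\tag{2}$$

Given $y$, the noise $e$ is centered and independent of $s$, with unknown covariance $\Sigma_y\preceq I$. A *blind learner* knows $k$, sees i.i.d. pairs $\mathcal D=\{(z_i,y_i)\}_{i\le n}$, and returns the weight vector $\hat\beta$ of a linear score. Put

$$\delta=\mathbb E[z\mid y=1]-\mathbb E[z\mid y=0],\qquad h=\mu_{ys}-\mathbb E[z\mid y].$$

Let $V$ be the span of the values of $h$, and let $\beta^\star=P_{V^\perp}\delta$, where $P$ denotes orthogonal projection.

The score $\beta^\top z$ satisfies strong equalized odds if and only if $\beta\perp V$. We measure unfairness and accuracy by

$$\operatorname{Gap}(\beta)=\max_{y,s,s'}\frac{|\beta^\top(\mu_{ys}-\mu_{ys'})|}{\|\beta\|},\qquad \operatorname{Sep}(\beta)=\frac{\beta^\top\delta}{\|\beta\|}.$$

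Under Gaussian noise, a fair score with $\operatorname{Sep}\ge0$, thresholded midway between the class means, has accuracy at least $\Phi(\operatorname{Sep}/2)$. Here $\Phi$ is the standard normal distribution function.

### 3.2. Reformulation via Cumulants

For $j\ge3$, define

$$g_y(b_1,\dots,b_{j-1})=\operatorname{cum}(h,b_1^\top h,\dots,b_{j-1}^\top h\mid y),\qquad \kappa_{y,j}(b)=b^\top g_y(b,\dots,b).$$

The map $g_y$ is multilinear, takes values in $V$, and depends only on the projections $P_Vb_r$. Given a block of $j$ independent points from class $y$, set

$$\tilde z=\sum_{r=1}^je^{2\pi\mathrm ir/j}z_r,\qquad \hat g_y(b_1,\dots,b_{j-1})=\frac1j\operatorname{Re}\Big[\tilde z\prod_{r<j}b_r^\top\tilde z\Big].\tag{3}$$

This use of roots of unity is due to Good (1975).

**Proposition 3.1** (A group-blind criterion)**.**

*(i) Under Gaussian noise, $\hat g_y$ is unbiased for $g_y$.*

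*(ii) Let $\sigma_y(b)$ be the standard deviation of $b^\top h$ given $y$. If $\sigma_y(b)>0$, then*
$$\max_{3\le j\le2k}\frac{|\kappa_{y,j}(b)|}{\sigma_y(b)^j}\ge c_k>0.$$

### 3.3. The Exposure Index

A blind learner starts from an estimate of $\delta$ and can feed its estimates back into (3). We record these computations as trees.

A leaf has size $1$ and value $\delta$. Given a class $y$ and trees $T_1,\dots,T_{j-1}$ with $j\ge3$, the tree $T=(y;T_1,\dots,T_{j-1})$ has size and value

$$|T|=1+\sum_r|T_r|,\qquad v_T=g_y(v_{T_1},\dots,v_{T_{j-1}}).$$

Let $F_m=\operatorname{span}\{v_T:|T|\le m\}$, with $F_0=\{0\}$. The *exposure index* is

$$R=\min\{m:\beta^\star\in F_m\}.$$

**Proposition 3.2** (Finiteness)**.** *If $\beta^\star\ne0$, then $1\le R<\infty$.*

## 4. Sharp Characterization of Group-Blind Fairness

The *configuration* consists of the law of $(y,s)$ and the inner products among $\delta$ and the values of $h$.

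**Assumption 4.1** (Overparameterized regime). The configuration is fixed, $\beta^\star\neq0$, and $p/n\to\rho\in[1,\infty)$.

The condition $\beta^\star\ne0$ only says that some fair score separates the class means.

**Assumption 4.2** (Noise). Given $y$, one of the following holds.

- (G) The noise is Gaussian.
- (I) Its entries are independent, with uniformly bounded moments of each order, and all differences $\mu_{ys}-\mu_{y's'}$ have entries $O(p^{-1/2})$.

Case (I) contains the model of Mai & Loubes, under a stronger moment condition.

**Theorem 4.3** (Fairness without group labels)**.** *Under Assumptions 4.1 and 4.2, the output of Algorithm 1 (Appendix B) has $\operatorname{Gap}(\hat\beta)=O_P(n^{-1/2})$. With probability tending to one,*

$$\operatorname{Sep}(\hat\beta)\ge c\,\rho^{-R/2},$$

*where $c>0$ depends only on the configuration and, in case (I), on the moment bounds.*

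The algorithm knows neither the configuration nor $R$, and it needs only the kernel matrix and the class labels. It forms two independent estimates $\hat V,\hat V'$ of a matrix of tree values and returns

$$\hat\beta=\hat\delta-\hat V(\hat V'^\top\hat V)^{-1}\hat V'^\top\hat\delta.\tag{4}$$

The second copy plays the role of overcompensation. An estimated column $\hat v$ carries noise of constant norm, so projecting $\hat\delta$ orthogonally to $\hat v$ would remove only part of the bias. With one column, (4) lengthens that step by the asymptotic factor $\|\hat v\|^2/\|v\|^2$.

**Theorem 4.4** (Optimality of the exponent)**.** *Let Assumption 4.1 hold with $\|h\|\le1/4$. Embed the configuration in $\mathbb R^p$ with a uniformly random orientation and $\mathbb E[z\mid y=0]=0$. Take Gaussian noise with $\Sigma_y=I-\operatorname{Cov}(h\mid y)$. Then every blind learner, even one that knows the configuration, satisfies with probability tending to one*

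$$|\operatorname{Sep}(\hat\beta)|\le C\rho^{-R/2}+C\operatorname{Gap}(\hat\beta),$$

*where $C$ depends only on the configuration.*

With group labels, differences of group averages can replace the trees in (4), and the proof of Theorem 4.3 gives separation of order $\rho^{-1/2}$. Hiding the groups thus multiplies the exponent by $R$.

## 5. Consequences

### 5.1. The Coefficients Come Out Balanced

**Corollary 5.1** (Blind balancing)**.** *In Theorem 4.3, $\hat\beta=\frac1n\sum_i\hat\alpha_iz_i$, where $\sum_i\hat\alpha_i=0$ and*

$$\frac1n\sum_i\hat\alpha_i\mu_{y_is_i}=\beta^\star+O_P(n^{-1/2}).$$

*In particular, if $s\in\{0,1\}$ and $\mu_{ys}=y\mu+s\nu$ with nonzero orthogonal $\mu,\nu$, then (1) holds at rate $n^{-1/2}$.*

### 5.2. A Smaller Bias Costs More to Remove

Let $s\in\{0,1\}$ and $\mu_{ys}=y\mu+s\nu$, now without orthogonality. Let $\theta$ be the cosine between $\delta$ and $\nu$, so that the uncorrected direction has $\operatorname{Gap}(\delta)=|\theta|\|\nu\|$.

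Write $\pi_y=P(s=1\mid y)$. The third cumulant of $s$ given $y$ is $\pi_y(1-\pi_y)(1-2\pi_y)$, and the fourth is nonzero at $\pi_y=1/2$. So for $\theta\ne0$ we have $R=4$ if $\pi_0=\pi_1=1/2$, and $R=3$ otherwise. The configuration of Mai & Loubes has $\mu\perp\nu$ and $\pi_1>\pi_0$, hence $R=3$.

**Theorem 5.2** (Two groups)**.** *Fix the law of $(y,s)$, $\|\delta\|=1$ and $\|\nu\|\in(0,1/4]$. There are $c,C,\rho_0>0$ such that the following hold with probability tending to one, for all $\theta\in(0,1/2]$ and $\rho\ge\rho_0$.*

*(i) Under Gaussian noise, Algorithm 1 has $\operatorname{Sep}(\hat\beta)\ge c\,\theta^{R-2}\rho^{-R/2}$.*

*(ii) In the model of Theorem 4.4, every blind learner with $\operatorname{Gap}(\hat\beta)=o_P(1)$ has $|\operatorname{Sep}(\hat\beta)|\le C\,\theta^{R-2}\rho^{-R/2}$.*

The best fair separation therefore tends to zero as $\theta\downarrow0$, although it is of order $\rho^{-1/2}$ at $\theta=0$. The bias to be removed has size $\theta$, while the evidence about its direction has size only $\theta^{R-1}$.

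### 5.3. Several Hidden Attributes

**Proposition 5.3** (Exponential growth of the index)**.** *Let $s$ be uniform on $\{\pm1\}^q$ and independent of $y$. For orthonormal $u_1,\dots,u_{q+1}$ and $a>0$, let*
$$\mu_{ys}=yu_1+a\sum_{l\le q}s_l(u_l-u_{l+1}).$$
*Then $R=(3^{q+1}-1)/2$.*

Here correcting for one attribute creates a bias against the next. Two attributes already give $R=13$.

## 6. Further Discussion: What Changes When Samples Outnumber Features?

For $n\ge p$, estimation noise no longer compounds along a tree, and a guarantee uniform over configurations becomes possible.

Assume Gaussian noise, $\|\mu_{ys}\|\le1$ and $P(y=1)\in[1/4,3/4]$. For a convex $1$-Lipschitz loss $\ell(\cdot,y)$, put

$$\mathcal L(\beta)=\mathbb E\,\ell(\beta^\top z,y),\qquad \mathcal L^\star=\min_{\|\beta\|\le1,\ \beta\perp V}\mathcal L(\beta),\qquad \mathcal U(\beta)=\max_y\sigma_y(\beta).$$

**Theorem 6.1** (Group-blind fair ERM)**.** *Let $n\ge p$. The constants below depend only on $k$.*

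*(i) A polynomial-time blind learner returns $\|\hat\beta\|\le1$ such that, with probability at least $0.99$,*

$$\mathcal L(\hat\beta)\le\mathcal L^\star+C\sqrt{p/n},\qquad \mathcal U(\hat\beta)\le C(p/n)^{1/(4k)}.$$

*(ii) Let $p\ge p_0$ and $\ell(t,y)=(1-2y)t$. For every blind learner with $\|\hat\beta\|\le1$, there is a model with $\Sigma_0=\Sigma_1$ on which, with probability at least $1/2$,*

$$\mathcal L(\hat\beta)>\mathcal L^\star+0.1\quad\text{or}\quad\mathcal U(\hat\beta)\ge c(p/n)^{1/(4k)}.$$

The reason is that an unfair $\beta$ supplies its own separating hyperplane. Some $g_y(\beta,\dots,\beta)$ has nonzero inner product with $\beta$ and is orthogonal to every fair vector. One can therefore optimize over $V^\perp$ without learning $V$.

## 7. Concluding Remarks

In the shift model, representer coefficients can be balanced without observing the groups, and the exposure index determines the cost. The results concern linear scores in feature space and rely on the groups within a class sharing one noise law. The converse uses overlapping groups and weakly correlated noise, so it does not apply to a learner that is promised independent features. We have determined orders of magnitude and not constants. In particular, the sample splitting in Algorithm 1 is designed for the proof and has not been tested on data.

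# A. Proofs

**Notation.** Write $\mathcal M=\operatorname{span}(\delta)+V$ and $d=\dim\mathcal M$. Tensors carry the Frobenius norm. The constant $C$ may change between occurrences and never depends on $\rho$.

### A.1. Proof of Proposition 3.1

(i) Cumulants are multilinear and add over independent summands. The order-$m$ cumulants of $\tilde z$ therefore equal those of $z$ multiplied by $\sum_re^{2\pi\mathrm irm/j}$. This factor is $0$ for $1\le m<j$ and $j$ for $m=j$. Only the one-block partition survives in the moment–cumulant formula, so for any noise

$$\mathbb E\,\hat g_y(b_1,\dots,b_{j-1})=g_y(b_1,\dots,b_{j-1})+\operatorname{cum}(e,b_1^\top e,\dots,b_{j-1}^\top e\mid y).\tag{5}$$

The last term vanishes for Gaussian noise because $j\ge3$.

(ii) The standardized variable $X=b^\top h/\sigma_y(b)$ takes at most $k$ values. A nonzero polynomial of degree $k$ vanishes on them, so the Hankel matrix $(\mathbb EX^{r+r'})_{0\le r,r'\le k}$ is singular. Its determinant is a fixed polynomial in the cumulants of $X$ of orders $3,\dots,2k$. At the origin, this polynomial equals the Hankel determinant of $\mathcal N(0,1)$, which is positive. Hence it has no zero in some neighborhood of the origin. ∎

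### A.2. Proof of Proposition 3.2

For any subspace $W\subseteq V$,

$$P_{W^\perp}\delta\perp V\iff P_{W^\perp}\delta=\beta^\star\iff\beta^\star\in\operatorname{span}(\delta)+W.\tag{6}$$

The first equivalence is uniqueness of the decomposition along $V\oplus V^\perp$. For the second, suppose $\beta^\star=c\delta+v$ with $v\in W$. Projecting onto $V^\perp$ gives $c=1$, so $P_V\delta\in W$ and $P_W\delta=P_V\delta$. The other direction is immediate.

Now let $W$ be spanned by the values of all non-leaf trees, and put $\beta=P_{W^\perp}\delta$. By multilinearity, $g_y(\beta,\dots,\beta)\in W$, so every $\kappa_{y,j}(\beta)$ vanishes. Proposition 3.1(ii) gives $\beta\perp V$. By (6), $\beta^\star$ is a finite combination of tree values. ∎

### A.3. Proof of Theorem 4.3

Condition on the labels, whose frequencies converge. Call a random vector $\hat v$ a *proxy* for a fixed $v\in\mathcal M$ if

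$$\|\hat v\|=O_P(1),\qquad P_{\mathcal M}\hat v=v+O_P(n^{-1/2}),$$

and, in case (I), also $\|\hat v\|_4^2=O_P(n^{-1/2})$.

**Lemma A.1.** *Let $b_1,\dots,b_{j-1}$ be proxies for $\beta_1,\dots,\beta_{j-1}$, and put $B=\prod_r\|b_r\|$. Let $\hat v$ average $\hat g_y(b_1,\dots,b_{j-1})$ over $n'\asymp n$ fresh blocks. Then $\hat v$ is a proxy for $v=g_y(\beta_1,\dots,\beta_{j-1})$, and*

$$\|\hat v\|\le\|v\|+CB\sqrt{p/n'}+o_P(1).$$

*Moreover, $\hat w^\top\hat v=w^\top v+O_P(n^{-1/2})$ for every previously computed proxy $\hat w$ of a vector $w$.*

*Proof.* Condition on the past and write $\hat v=v+\eta+\xi$, where $v+\eta$ is the conditional mean (5).

Since $g_y$ depends only on the $P_Vb_r$, the first term of (5) is within $O_P(n^{-1/2})$ of $v$. The second is zero in case (G). In case (I), its $l$-th entry is $\prod_r[b_r]_l$ times a bounded cumulant, so its norm is at most $C\|b_1\|_4\|b_2\|_4\prod_{r\ge3}\|b_r\|$. In both cases, $\|\eta\|=O_P(n^{-1/2})$.

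The class mean cancels in $\tilde z$. Hence $\|w^\top\tilde z\|_{L^m}\le C_m\|w\|$ for all $w$ and $m$, by Rosenthal's inequality in case (I). By Hölder's inequality, $\xi$ is an average of $n'$ centered i.i.d. vectors $X$ with $\mathbb E(w^\top X)^4\le CB^4\|w\|^4$. Expanding the powers gives

$$\mathbb E(w^\top\xi)^2\le\frac{CB^2\|w\|^2}{n'},\qquad \mathbb E\|\xi\|_4^4\le\frac{CB^4p}{n'^2},\qquad \mathbb E\|\xi\|^2\le\frac{CB^2p}{n'},$$

$$\operatorname{Var}\|\xi\|^2\le\frac{\mathbb E\|X\|^4}{n'^3}+\frac{2\operatorname{tr}[(\operatorname{Cov}X)^2]}{n'^2}\le CB^4\Big(\frac{p^2}{n'^3}+\frac p{n'^2}\Big).$$

In case (I) we also have $\|v\|_4^2\le\|v\|_\infty\|v\|=O(n^{-1/2})$. All the claims follow. ∎

The same argument with $B=1$ applies to a difference of class averages. By induction, each estimate $\hat v_T$ is a proxy for $v_T$, and

$$\|\hat v_T\|\le C\rho^{|T|/2}\quad\text{with probability tending to one.}\tag{7}$$

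Consider the *exact run* of Algorithm 1, in which estimates are replaced by their targets and thresholds by zero. Its current vector is $P_{W^\perp}\delta$, where $W$ is spanned by the trees processed so far. By Proposition 3.1(ii) and (6), it stops precisely when this vector equals $\beta^\star$. It does so before processing any tree of size above $R$. The number of steps, and hence the fold fractions, depend only on the configuration.

Suppose that the actual run has made the same decisions as the exact run so far. Each entry of $\hat V'^\top\hat V$ and $\hat V'^\top\hat\delta$ pairs two estimates made one after the other. By Lemma A.1, it is within $O_P(n^{-1/2})$ of its target. The coefficients in (4) thus converge at that rate, and the current vector is a proxy for $P_{W^\perp}\delta$.

By Lemma A.1 again, each statistic in the next test is within $O_P(n^{-1/2})$ of its target. That target is either zero or a nonzero constant, so the threshold $n^{-1/4}$ gives the correct decision with probability tending to one.

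The output is therefore a proxy for $\beta^\star$. This gives $\operatorname{Gap}(\hat\beta)=O_P(n^{-1/2})$ and $\hat\beta^\top\delta\to\|\beta^\star\|^2$ in probability. Finally, (7) gives $\|\hat\beta\|\le C\rho^{R/2}$ with probability tending to one. ∎

### A.4. Proof of Theorem 4.4

We regard $\delta$ and $h$ as vectors in $\mathbb R^d$, embedded by a uniformly random $U\in\mathbb R^{p\times d}$ with $U^\top U=I$. We will bound the overlap of two posterior draws of $U$, one direction at a time.

**The likelihood.** Put $G_y=\operatorname{Cov}(h\mid y)$, so that $\operatorname{tr}G_y\le1/16$. Given $U$ and $y$, the density of $z$ relative to $\mathcal N(0,I_p)$ is $L_y(U^\top z)$. Here $L_y$ is the density of $y\delta+h+\mathcal N(0,I_d-G_y)$ relative to $\mathcal N(0,I_d)$.

Write $\mathbb E_0$ for standard Gaussian expectation. Since $I_d-G_y\succeq\frac{15}{16}I_d$, we have $L_y(x)\ge\exp(-\|x\|^2/30-C\|x\|-C)$, and so

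$$\mathbb E_0L_y^{-2}\le C.\tag{8}$$

Also, $\nabla\log L_y$ grows at most linearly.

Expand $L_y=\sum_j\langle H_{y,j},\mathrm{He}_j\rangle/j!$ in Hermite tensors. The coefficients have generating function

$$\sum_j\frac{\langle H_{y,j},t^{\otimes j}\rangle}{j!}=e^{y\,t^\top\delta-t^\top G_yt/2}\,\mathbb E[e^{t^\top h}\mid y].\tag{9}$$

Hence $H_{y,j}=\mathbb E[(y\delta+h+\mathrm i\zeta)^{\otimes j}\mid y]$, with an independent $\zeta\sim\mathcal N(0,G_y)$. In particular $H_{y,2}=y\delta\delta^\top$, and

$$\|H_{y,j}\|\le B_j:=\Big(\|\delta\|+\frac{1+\sqrt j}4\Big)^j,\qquad\sum_j\frac{3^j}{j!}B_{j+1}^2<\infty.\tag{10}$$

The series converges because the $j$-th root of its $j$-th term tends to $3e/16<1$.

**The overlap.** Let $U,U'$ be conditionally independent draws from the posterior given $\mathcal D$, and put $Q_n=U^\top U'$. For order-$l$ tensors $A,A'$ on $\mathbb R^d$,

$$\mathbb E\langle A,Q_n^{\otimes l}A'\rangle=\mathbb E\big\langle\mathbb E[U^{\otimes l}A\mid\mathcal D],\ \mathbb E[U^{\otimes l}A'\mid\mathcal D]\big\rangle.\tag{11}$$

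Since $\|Q_n\|_{\rm op}\le1$, it suffices to argue along any subsequence on which $Q_n$ converges in law to some $Q$. Our constants will not depend on the subsequence. Define

$$N(w)=\|w^\top Qw\|_{L^\infty}^{1/2}\le\|w\|.$$

For even $l$, (11) and Cauchy–Schwarz give $(\mathbb E(v^\top Qw)^l)^2\le\mathbb E(v^\top Qv)^l\,\mathbb E(w^\top Qw)^l$. Letting $l\to\infty$ yields

$$|v^\top Qw|\le N(v)N(w)\quad\text{almost surely}.\tag{12}$$

In particular, $N$ is a seminorm.

This seminorm limits every learner. Normalize $\|\hat\beta\|=1$. For even $l$,

$$\mathbb E(\hat\beta^\top Uw)^l\le\mathbb E\big\|\mathbb E[(Uw)^{\otimes l}\mid\mathcal D]\big\|\le N(w)^l+o(1).$$

Markov's inequality with $l$ arbitrarily large gives

$$|\hat\beta^\top Uw|\le N(w)+o_P(1).\tag{13}$$

**Lemma A.2.** *Let $w$ be a unit vector parallel or orthogonal to $\delta$. Put $A_{y,j}=H_{y,j+1}(w,\cdot)$ and*

$$K_w(Q)=\sum_y\sum_{j\ge0}\frac{3^j}{j!}\langle A_{y,j},Q^{\otimes j}A_{y,j}\rangle.$$

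*Then $N(w)^2\le C\rho^{-1}\|K_w(Q)\|_{L^\infty}$, where $C$ depends only on $d$ and $\|\delta\|$.*

*Proof.* Fix an even $l$. Set $u=Uw$, $S=u^{\otimes(l-1)}$, $x_i=U^\top z_i$ and $\psi_i=\partial_w\log L_{y_i}(x_i)$.

*Step 1: integration by parts.* Under the prior, given the restriction of $U$ to $w^\perp$, the vector $u$ is uniform on a sphere of dimension $p-d$. On this sphere, every smooth $F$ satisfies

$$(p-d)\,\mathbb E[uF]=\mathbb E[(I-UU^\top)\nabla_uF].$$

Apply this to each entry of $S\prod_iL_{y_i}(U^\top z_i)$ and divide by the marginal likelihood. Since $\|\nabla_uS\|\le l\sqrt p$, we obtain

$$(p-d)\,\mathbb E[u^{\otimes l}\mid\mathcal D]=\sum_iz_i\otimes\mathbb E[\psi_iS\mid\mathcal D]-\mathbb E\Big[\Big(U\sum_i\psi_ix_i\Big)\otimes S\,\Big|\,\mathcal D\Big]+O(l\sqrt p).$$

Under the joint law, the vectors $\psi_ix_i$ are i.i.d. with finite variance. Their mean given $y_i=y$ is

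$$\mathbb E_0[x\,\partial_wL_y(x)]=H_{y,2}w=y\,\delta\delta^\top w.$$

By the hypothesis on $w$, their overall mean is $\lambda w$ with $\lambda\ge0$. Therefore

$$(p-d+n\lambda)\,\mathbb E[u^{\otimes l}\mid\mathcal D]=\sum_iz_i\otimes\mathbb E[\psi_iS\mid\mathcal D]+O_{L^2}(l\sqrt p).$$

For $Z=[z_1,\dots,z_n]$ and any tensors $M_i$, we have $\|\sum_iz_i\otimes M_i\|^2\le\|Z\|_{\rm op}^2\sum_i\|M_i\|^2$. The standard Gaussian operator norm bound gives $\|Z\|_{\rm op}^2\le Cp$ with probability tending to one. Off that event, we use $\|\mathbb E[u^{\otimes l}\mid\mathcal D]\|\le1$. By (11) and exchangeability,

$$\mathbb E(w^\top Q_nw)^l\le\frac C\rho\,\mathbb E\big\|\mathbb E[\psi_nS\mid\mathcal D]\big\|^2+o(1),\tag{14}$$

with $C$ independent of $l$.

*Step 2: removing one observation.* Let $\mathbb E_-$ denote posterior expectation given the first $n-1$ observations. Given these and $y_n=y$, the point $z_n$ has relative density $\bar L(z)=\mathbb E_-L_y(U^\top z)$. By Bayes' rule,

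$$\mathbb E[\psi_nS\mid\mathcal D]=\frac{\Psi(z_n)}{\bar L(z_n)},\qquad \Psi(z)=\mathbb E_-[\partial_wL_y(U^\top z)\,S].$$

By Cauchy–Schwarz, Jensen's inequality and (8), the conditional second moment of this tensor is

$$\mathbb E_0\big[\|\Psi\|^2/\bar L\big]\le C\,(\mathbb E_0\|\Psi\|^4)^{1/2}.$$

Gaussian hypercontractivity (Nelson, 1973) states that $\|F\|_{L^4}^2\le\sum_j3^j\|F_j\|_{L^2}^2$, where $F_j$ is the degree-$j$ Hermite component of $F$. It extends to tensor-valued $F$ by Minkowski's inequality. The degree-$j$ component of $\Psi$ has squared norm $\|\mathbb E_-[U^{\otimes j}A_{y,j}\otimes S]\|^2/j!$.

By Jensen's inequality, the expectation of this squared norm can only increase if we condition on all of $\mathcal D$. Using (11) once more,

$$\mathbb E\big\|\mathbb E[\psi_nS\mid\mathcal D]\big\|^2\le C\,\mathbb E\big[K_w(Q_n)(w^\top Q_nw)^{l-1}\big].$$

*Step 3: the limit.* By (10), $K_w$ is bounded and continuous on the operator-norm unit ball. Combining the last display with (14) and letting $n\to\infty$ gives

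$$\mathbb E(w^\top Qw)^l\le\frac C\rho\,\|K_w(Q)\|_{L^\infty}\,\|w^\top Qw\|_{L^l}^{l-1}.$$

Thus $\|w^\top Qw\|_{L^l}\le C\rho^{-1}\|K_w(Q)\|_{L^\infty}$. Now let $l\to\infty$. ∎

**Induction along the trees.** Put $\epsilon=\rho^{-1/2}\le1$. Choose an orthonormal basis $w_1\propto\delta,w_2,\dots,w_d$ such that each $F_m$ is spanned by basis vectors. Let $m_i$ be the least $m$ with $w_i\in F_m$, or $\infty$ if there is none.

The logarithm of (9) has linear term $y\,t^\top\delta$, no quadratic term, and higher terms given by the cumulants of $h$. By the moment–cumulant formula, $H_{y,j+1}(\cdot,w_{i_1},\dots,w_{i_j})$ is a combination of $\delta$ and of values of $g_y$ on sublists of $w_{i_1},\dots,w_{i_j}$. It therefore lies in $F_m$ for $m=1+\sum_rm_{i_r}$, whenever this number is finite. Consequently,

$$H_{y,j+1}(w_i,w_{i_1},\dots,w_{i_j})\ne0\ \Longrightarrow\ \sum_rm_{i_r}\ge m_i-1.\tag{15}$$

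We claim that, for every integer $t\ge1$ and every $i$,

$$N(w_i)\le C_t\,\epsilon^{\min(m_i,t)}.\tag{16}$$

For $t=1$ this follows from Lemma A.2 and (10). Together with (12), it gives $\|Q\|_{\rm op}\le\min(1,C\epsilon^2)$.

Assume (16) for $t$, and consider $K_{w_i}(Q)$. By (10), the terms with $j\ge t$ sum to at most $C\|Q\|_{\rm op}^t\le C\epsilon^{2t}$ in absolute value. Expand the finitely many terms with $j<t$ in the basis. By (15), every nonzero entry of $A_{y,j}$ has indices satisfying

$$\sum_r\min(m_{i_r},t)\ge\min(m_i-1,t).$$

By (12) and the induction hypothesis, these terms are at most $C\epsilon^{2\min(m_i-1,t)}$ in absolute value. Lemma A.2 now gives (16) for $t+1$.

**Conclusion.** Since $\beta^\star\notin F_{R-1}$, some basis vector $w_i$ has $m_i\ge R$ and $w_i^\top\beta^\star\ne0$. Then $w_i\notin V$. As $V$ has codimension one in $\mathbb R^d$, we can write $\delta=cw_i+v$ with $v\in V$, where $c$ and $v$ depend only on the configuration.

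The vector $v$ is a fixed combination of the differences $\mu_{ys}-\mu_{ys'}$, so $|\hat\beta^\top Uv|\le C\operatorname{Gap}(\hat\beta)$. By (13) and (16) with $t=R$, we have $|\hat\beta^\top Uw_i|\le C\epsilon^R+o_P(1)$. Adding the two bounds proves the theorem. ∎

### A.5. Proof of Corollary 5.1

Each estimate $\hat v_T$ is a combination of training vectors whose coefficients sum to zero. Keep these coefficients and replace each $z_i$ by $\mu_{y_is_i}$.

For a leaf, the result is $\delta+O_P(n^{-1/2})$. For any other tree, the leading factor $\tilde z$ in (3) becomes the corresponding combination $\tilde h$. Apply the calculation in A.1 to the pair $(h,z)$. The resulting block statistic lies in the finite-dimensional space $V$, has conditional variance $O_P(1)$, and has conditional mean

$$\operatorname{cum}(h,b_1^\top z,\dots,b_{j-1}^\top z\mid y)=g_y(b_1,\dots,b_{j-1}).$$

Its average is thus $v_T+O_P(n^{-1/2})$. The coefficients in (4) converge at the same rate, which proves the first claim.

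In the orthogonal model, $\beta^\star=\mu$. Taking the inner product with $\nu$ gives $\frac1n\sum_i\hat\alpha_is_i=O_P(n^{-1/2})$. Since $\sum_i\hat\alpha_i=0$, both group averages are $O_P(n^{-1/2})$. ∎

### A.6. Proof of Theorem 5.2

All constants in this proof are independent of $\theta$. Put $u=\nu/\|\nu\|$.

(i) The first non-leaf tree with a nonzero value has $R-1$ leaves, and its position in the enumeration does not depend on $\theta$. Its value is $c'\theta^{R-1}u$ with $c'\ne0$. This spans $V$, so the exact run then stops. The coefficient of this tree in (4) tends to $\theta^{2-R}/c'$, and (7) gives $\|\hat\beta\|\le C\theta^{2-R}\rho^{R/2}$. Finally, $\hat\beta^\top\delta\to1-\theta^2\ge3/4$.

(ii) We use the notation of A.4. Write $u=\theta\delta+\sqrt{1-\theta^2}\,w$ with a unit vector $w\perp\delta$. Here $h+\mathrm i\zeta=\chi u$ for a complex scalar $\chi$. By (9), $\mathbb E[\chi^m\mid y]=0$ for $1\le m<R$. Moreover,

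$$A_{y,j}=\sqrt{1-\theta^2}\ \mathbb E[\chi\,(y\delta+\chi u)^{\otimes j}\mid y].$$

This is a combination of tensor products of $\delta$ and $u$, each containing at least $R-1$ factors $u$. The absolute values of its coefficients sum to at most $\mathbb E[(1+|\chi|)^{j+1}\mid y]\le B_{j+1}$. By (10), (12) and Lemma A.2,

$$N(w)\le C\epsilon\,N(u)^{R-1}.$$

By (16) with $t=1$, both $N(\delta)$ and $N(u)$ are at most $C\epsilon$. Hence $N(w)\le N(u)/2$ once $\rho\ge\rho_0$. The triangle inequality $N(u)\le\theta N(\delta)+N(w)$ then gives $N(u)\le C\epsilon\theta$, and so $N(w)\le C\epsilon^R\theta^{R-1}$. By (13),

$$\theta\,|\operatorname{Sep}(\hat\beta)|\le\operatorname{Gap}(\hat\beta)/\|\nu\|+C\epsilon^R\theta^{R-1}+o_P(1).\qquad∎$$

### A.7. Proof of Proposition 5.3

Put $\nu_l=a(u_l-u_{l+1})$. Independence of the signs gives

$$g_y(b_1,\dots,b_{j-1})=\chi_j\sum_l\nu_l\prod_r\nu_l^\top b_r,$$

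where the Rademacher cumulants satisfy $\chi_3=0$ and $\chi_4=-2$.

Define the *reach* of a vector as the index of its last nonzero coordinate in the basis $(u_l)$. The leaf $\delta=u_1$ has reach $1$. A tree of reach at least $l+1$ has at least three subtrees, each of reach at least $l$. By induction, reach at least $l$ requires size at least $(3^l-1)/2$.

Conversely, if $b$ has reach exactly $l\le q$, then $g_y(b,b,b)$ has reach exactly $l+1$. So each reach $l$ is attained at size $(3^l-1)/2$, and these $q+1$ vectors span $\mathcal M$. Since $\beta^\star=\frac1{q+1}\sum_lu_l$ has reach $q+1$, the claim follows. ∎

### A.8. Proof of Theorem 6.1

(i) If $n\le C_0p$, return $0$, which satisfies both bounds for a large enough $C$. Otherwise run Algorithm 2 with $\tau=C_2\sqrt{p/n}$. The constants are chosen large in the order $C_1,C_2,C_0$, so that the failure probabilities below total at most $0.01$. In particular, we may assume that each third of the sample contains at least $n/20$ points of each class.

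*Uniform cumulant estimates.* We use the standard median-of-means argument. For each $y$ and $3\le j\le2k$, split the class-$y$ points of the first third into $J=\lceil C_1p\rceil$ equal batches. Average $\beta^\top\hat g_y(\beta,\dots,\beta)$ within each batch, and let $\hat\kappa_{y,j}(\beta)$ be the median of these averages.

For fixed $\|\beta\|\le1$, Chebyshev's inequality shows that a batch errs by more than $\tau$ with probability at most $1/8$. This event is defined by the sign of a polynomial in $\beta$ of degree at most $4k$. By Warren (1968), $m\ge p$ such polynomials have at most $(Ckm/p)^p$ sign patterns. The family of events thus has VC dimension $O_k(p)$.

The expected uniform deviation of the empirical frequencies of such a family is $O_k(\sqrt{p/J})$. With the required probability, fewer than half of the batches err, simultaneously for all $\beta$. Hence

$$\sup_{\|\beta\|\le1}\ \max_{y,j}|\hat\kappa_{y,j}(\beta)-\kappa_{y,j}(\beta)|\le\tau.$$

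*The descent.* Let $\beta^\circ\perp V$ attain $\mathcal L^\star$, and let $\bar d_t$ be the conditional mean of the direction $d_t$. Conditionally on the past, $\mathbb E\|d_t\|^2\le Cp$ and $\mathbb E(w^\top d_t)^2\le C\|w\|^2$. Telescoping $\|\beta_t-\beta^\circ\|^2$ gives

$$\sum_{t\le n'}d_t^\top(\beta_t-\beta^\circ)\le\frac1{2\eta}+\frac\eta2\sum_{t\le n'}\|d_t\|^2.$$

Apply Markov's inequality to the right side, and Chebyshev's inequality to the martingale $\sum_t(d_t-\bar d_t)^\top(\beta_t-\beta^\circ)$. With the required probability,

$$\frac1{n'}\sum_{t\le n'}\bar d_t^\top(\beta_t-\beta^\circ)\le\tau.$$

In a fairness step, $\bar d_t\in V$, so the summand equals $|\kappa_{y,j}(\beta_t)|>\tau$. In a loss step, it is at least $\mathcal L(\beta_t)-\mathcal L^\star$. Thus loss steps occur, and their average excess loss is at most $\tau$.

At each loss step, all $|\kappa_{y,j}(\beta_t)|\le3\tau$. Since $\sigma_y(\beta_t)\le1$, Proposition 3.1(ii) gives $\mathcal U(\beta_t)^{2k}\le3\tau/c_k$. Both $\mathcal L$ and $\mathcal U$ are convex, so the average of these iterates satisfies both bounds.

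(ii) Let $y$ be uniform. Let $s$, independent of $y$, follow the $k$-point Gauss–Hermite law, which shares its first $2k-1$ moments with $\mathcal N(0,1)$. Fix a unit vector $u_1$, draw a uniform unit vector $w\perp u_1$, and put

$$u=\frac{u_1+w}{\sqrt2},\qquad\mu_{ys}=(y-\tfrac12)u_1+a\,s\,u,\qquad\Sigma_y=I-a^2uu^\top,$$

with $a=c(p/n)^{1/(4k)}$. For small $c$ this is an admissible model, and

$$\mathcal L(\beta)=-\tfrac12\beta^\top u_1,\qquad\mathcal L^\star=-\frac1{2\sqrt2},\qquad\mathcal U(\beta)=a|\beta^\top u|.$$

If $\mathcal L(\hat\beta)\le\mathcal L^\star+0.1$, then $\hat\beta^\top u_1\ge1/2$. If also $\mathcal U(\hat\beta)<a/6$, then the event $E=\{|\hat\beta^\top w|\ge1/4\}$ occurs.

Let $P_0$ be the model with $a=0$. As in (9), the likelihood ratio of one observation has Hermite coefficients $a^j\mathbb E(s+\mathrm i\zeta)^j$, where $\zeta\sim\mathcal N(0,1)$. These vanish for $1\le j<2k$ and are bounded by $(Ca\sqrt j)^j$. The second moment of the ratio is therefore at most $1+Ca^{4k}$.

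Under $P_0$, the data are independent of $w$. Cauchy–Schwarz and concentration on the sphere give

$$P(E)^2\le(1+Ca^{4k})^nP_0(E)\le2\exp\big(Cc^{4k}p-(p-1)/32\big).$$

This is at most $1/4$ for small $c$ and $p\ge p_0$. Some fixed $w$ therefore has $P(E\mid w)\le1/2$. ∎

# B. Algorithms for Group-Blind Fair Learning

**Algorithm 1** Blind balancing

Split each class into folds, the $t$-th containing a fraction $2^{-t}$ of its points. Every average below uses a new fold. To *estimate* a leaf, take the difference of the class averages. To estimate another tree, estimate its subtrees and then average (3) over disjoint blocks. If a fold is too small, return the current $b$.

1. Estimate the leaf by $\hat\delta$. Set $b=\hat\delta$ and let $\hat V,\hat V'$ be empty.
2. For each non-leaf tree $T$, in a fixed order of nondecreasing size:
   1. For each $y$ and $3\le j\le2k$, average $b^\top\hat g_y(b,\dots,b)$. If all these averages are at most $n^{-1/4}$ in absolute value, **return** $b$.
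   2. Estimate $v_T$ twice, appending one estimate to $\hat V$ and the other to $\hat V'$. Remove both if $|\det(\hat V'^\top\hat V)|\le n^{-1/4}$.
   3. Update $b$ by (4).

**Algorithm 2** Group-blind fair ERM, following the switching subgradient scheme of Polyak (1967)

1. Build the estimates $\hat\kappa_{y,j}$ of A.8 from the first third of the sample. Set $n'=\lfloor n/(40k)\rfloor$, $\eta=(pn')^{-1/2}$ and $\beta_1=0$.
2. For $t=1,\dots,n'$:
   1. *Fairness step.* If some $|\hat\kappa_{y,j}(\beta_t)|>2\tau$, set $d_t=\operatorname{sign}(\hat\kappa_{y,j}(\beta_t))\,\hat g_y(\beta_t,\dots,\beta_t)$, using a new block of $j$ points from the second third.
   2. *Loss step.* Otherwise, let $d_t$ be a subgradient of $\beta\mapsto\ell(\beta^\top z,y)$ at $\beta_t$, using a new example from the last third.
   3. Let $\beta_{t+1}$ be the projection of $\beta_t-\eta d_t$ onto the unit ball.
3. **Return** the average of $\beta_t$ over the loss steps.
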